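# Diversity and degrees of freedom in partially trained ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reeve and Brown showed that diversity acts as inverse regularisation in Negative Correlation Learning (NCL): with fixed basis functions, the degrees of freedom of the loss minimiser are increasing and convex in the diversity parameter. We ask which training procedures preserve this law when they are stopped after a finite time. For non-adaptive first-order methods we give a complete answer, in terms of the third derivative of a single scalar function. Averaged gradient descent obeys the law at every horizon, and every higher derivative is non-negative too. The last iterate does not obey it. When the members can interpolate the data, diversity *removes* degrees of freedom once training passes an explicit threshold. We determine the largest possible loss under gradient flow, about 7.75%, and locate the optimal diversity parameter after long training. Finally, we show that no geometrically convergent method obeys the law: the best compatible rate over $T$ steps is of order $T^{-2}$.

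*Keywords:* Degrees of freedom, Negative Correlation Learning, early stopping, iterate averaging, tracial joint spectral measure.

## 1. Introduction

Negative Correlation Learning [2, 3] trains an ensemble with a loss that rewards disagreement between its members. The size of the reward is set by a diversity parameter $\lambda\in[0,1]$. Reeve and Brown [1] gave this parameter a statistical meaning. For members which are linear in fixed basis functions, they proved that the degrees of freedom increase with $\lambda$, and they observed the same trend in experiments with deep networks.

Their theorem concerns the exact minimiser of the loss. NCL itself is an update rule, and it is run for finitely many steps. Since $\lambda$ changes the curvature of the loss as well as its minimiser, it also changes how much of the data has been fitted when training ends. This leads to three questions:

- Is diversity still inverse regularisation before convergence?
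- If this depends upon the training procedure, for exactly which procedures is it true?
- When it fails, how large is the failure, and how should $\lambda$ be chosen?

We answer them through an integral formula which separates the effect of the basis functions from that of the procedure. The results are the following:

- We characterise the procedures for which the degrees of freedom are always increasing, always convex, or always have a non-negative derivative of any given order. Averaged gradient descent has all of these properties (Section 3).
- We find the exact training time at which the last iterate can begin to fail, and the sharp bound on its failure (Section 4).
- For interpolating members trained for a long time $t$, we show that the optimal $1-\lambda$ is of order $1/t$, with bounds that depend on neither the signal nor the noise level (Section 5).
- We determine the fastest rate of convergence compatible with monotonicity (Section 6).
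- We transfer the positive and negative results to deep networks trained near their initialisation (Section 7).

Section 2 collects the necessary background. All proofs are in the appendices.

## 2. Background

We work with a fixed design $x_1,\dots,x_N$ and targets $y_n=\mu(x_n)+\epsilon_n$, where the $\epsilon_n$ are i.i.d. with mean zero and variance $\sigma^2$. As in [1], the degrees of freedom and the true error of an estimator $F$ are

$$\mathrm{df}=\sum_{n=1}^N\frac{\partial F(x_n)}{\partial y_n},\qquad R_{\rm true}=\frac1N\sum_{n=1}^N\big(F(x_n)-\mu(x_n)\big)^2 .$$

### 2.1. Negative Correlation Learning

An ensemble has members $f_m(x)=\langle w_m,\phi_m(x)\rangle$, $m=1,\dots,M$, with fixed basis functions $\phi_m$ taking values in $\mathbb R^H$. It predicts with $F=\frac1M\sum_m f_m$. The NCL loss is

$$\frac1M\sum_m\big(f_m(x)-y\big)^2-\frac{\lambda}{M}\sum_m\big(f_m(x)-F(x)\big)^2 .$$

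Let $\Phi_m=[\phi_m(x_1),\dots,\phi_m(x_N)]$, and stack these matrices into $\Phi\in\mathbb R^{HM\times N}$. Put

$$D=\frac1N\,\mathrm{diag}(\Phi_1\Phi_1^\top,\dots,\Phi_M\Phi_M^\top),\qquad B=\frac{\Phi\Phi^\top}{MN},\qquad A_\lambda=(1-\lambda)D+\lambda B .$$

With learning rate $\alpha>0$, the batch form of the NCL update is

$$w^{(j+1)}=w^{(j)}-\alpha\big(A_\lambda w^{(j)}-\Phi y/N\big),\qquad w^{(0)}=0. \tag{1}$$

The *kernel* of member $m$ is the $N\times N$ matrix $K_m=\Phi_m^\top\Phi_m/N$. We call the ensemble *$L$-bounded* if $\|K_m\|\le L$ for all $m$. In that case $0\preceq B\preceq A_\lambda\preceq D\preceq LI$ (Lemma 11). We measure the disagreement between the kernels by

$$\Delta=\frac1M\sum_m\|K_m-\bar K\|_F^2,\qquad \bar K=\frac1M\sum_mK_m .$$

The members *share a span* if all the $K_m$ have the same range. We then write $\ell$ for the smallest non-zero eigenvalue of any $K_m$. The main example is an overparameterised ensemble, in which every member can interpolate the data.

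### 2.2. Training rules

Early stopping is commonly analysed as a spectral filter [8, 15], and we adopt that description.

**Definition 1** (Training rule). *A training rule is a smooth function $r:[0,L]\to\mathbb R$ with $r(0)=1$. It returns the weights $w=g(A_\lambda)\Phi y/N$, where $g(z)=(1-r(z))/z$. The* response *of the rule is*

$$\omega(z)=\frac{d^3}{dz^3}\big(z\,r(z)\big).$$

We hold the rule fixed as $\lambda$ varies, and write $\mathrm{df}(\lambda)$ for the degrees of freedom of the resulting ensemble. Any first-order method whose step sizes, momentum coefficients and averaging weights are chosen in advance is a training rule with polynomial $r$. Table 1 lists the main examples.

| Rule | $r(z)$ | $\omega(z)$ |
|---|---|---|
| Last iterate $w^{(T)}$, $T\ge3$ | $u^T$ | $\alpha^2T(T-1)u^{T-3}\big(3-(T+1)\alpha z\big)$ |
| Average $\sum_{j=0}^Tp_jw^{(j)}$ | $\sum_jp_ju^j$ | $\alpha^2\sum_{j=2}^T(j^3-j)(p_j-p_{j+1})u^{j-2}$ |
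| Gradient flow at time $t$ | $e^{-tz}$ | $t^2(3-tz)e^{-tz}$ |
| Gradient flow averaged over $[0,t]$ | $(1-e^{-tz})/(tz)$ | $t^2e^{-tz}$ |
| Minimiser with weight decay $\gamma>0$ | $\gamma/(z+\gamma)$ | $6\gamma^2/(z+\gamma)^4$ |

Table 1: Training rules and their responses. Here $u=1-\alpha z$, $\sum_jp_j=1$ and $p_{T+1}=0$. Gradient flow is the continuous-time version of (1).

### 2.3. What is known about diversity before convergence

At the minimiser the degrees of freedom equal $\mathrm{tr}(BA_\lambda^+)$, which is increasing and convex in $\lambda$ [1, Theorem 5]. If the members share a span, the minimiser projects $y$ onto that span for every $\lambda$. The existing theory then assigns diversity no effect on the fitted values.

Experiments nevertheless find that $\lambda$ matters for high-capacity members [4, 5, 6]. The proposed explanations include dominance by one member [4] and collusion between members [6]. Webb et al. [4] also note that the Hessian becomes ill-conditioned as $\lambda\to1$, and leave the consequences for first-order training as an open question. Outside ensemble learning, Kaufman and Rosset [7] showed that the degrees of freedom need not be monotone in a regularisation parameter. Their examples are non-linear minimisers, whereas Definition 1 gives linear estimators.

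The closest quantitative results compare iterative training with ridge regression. Ali, Kolter and Tibshirani [8] bound the two filters within a constant factor of each other, and Neu and Rosasco [10] relate geometric averaging to a ridge penalty. For the ridge rule, monotonicity in $\lambda$ is easy because matrix inversion reverses the semidefinite order. That argument is unavailable after finitely many steps, since no polynomial of degree two or more is operator monotone.

### 2.4. Tracial joint spectral measures

Our main tool is the following theorem, which generalises Stahl's solution of the Bessis–Moussa–Villani conjecture [12].

**Theorem 2** (Heinävaara [11, Theorem 1.4 of the arXiv version]). *Let $B$ and $E$ be Hermitian matrices of the same size. There is a positive measure $\eta$ on $\mathbb R^2$ with the following property. Let $f$ be measurable, with $f(v)/v$ locally integrable, and set $h(z)=\int_0^1\frac{1-s}{s}f(sz)\,ds$. Then for all real $\xi,\tau$,*

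$$\mathrm{tr}\,h(\xi B+\tau E)=\int f(\xi a+\tau b)\,d\eta(a,b).$$

Heinävaara used this to control the derivatives of a trace function along a line. Rey-Bellet [13] used it, with Heinävaara's inversion formula $f=(z^2h')'$, to represent traces of inverse powers. We follow the same approach for a mixed derivative.

## 3. A characterisation of the rules for which diversity is inverse regularisation

The first result attaches to each ensemble one measure, which determines the effect of diversity under every training rule.

**Theorem 3.** *For every $L$-bounded ensemble there is a positive measure $\nu$ on $\{(a,b):a>0,\ b>0,\ a+b\le L\}$, of total mass $\Delta/6$, such that for every training rule and every $\lambda\in[0,1]$,*

$$\mathrm{df}'(\lambda)=\int\omega\big(a+(1-\lambda)b\big)\,d\nu(a,b). \tag{2}$$

*If the members share a span, then $a+b\ge\ell$ for $\nu$-almost every $(a,b)$.*

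The last assertion comes from three spectral moments which do not change with $\lambda$. It allows us to concentrate $a+b$ near any chosen point, so the sufficient conditions suggested by (2) are also necessary.

**Theorem 4.** *Fix a training rule and integers $k\ge1$, $M\ge2$ and $N\ge H\ge1$. The following are equivalent:*

1. *$\mathrm{df}^{(k)}\ge0$ on $[0,1]$ for every $L$-bounded ensemble of these dimensions.*
2. *$(-1)^{k-1}\omega^{(k-1)}\ge0$ on $[0,L]$.*

*When $N\ge HM$, the equivalence still holds if statement 1 is restricted to ensembles for which $\Phi$ has full row rank.*

Thus the degrees of freedom are always non-decreasing and convex exactly when $\omega$ is non-negative and non-increasing. The final sentence of the theorem shows that this condition is needed even for small members with linearly independent features.

For averages of gradient descent iterates the criterion becomes a condition on the weights.

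**Theorem 5.** *Let $\alpha L\le1$, and return $\sum_{j=0}^Tp_jw^{(j)}$, where the $p_j$ are real numbers with sum one. Suppose that*

$$p_2\ge p_3\ge\dots\ge p_T\ge0. \tag{3}$$

*Then, for every $L$-bounded ensemble, all derivatives of $\lambda\mapsto\mathrm{df}(\lambda)$ are non-negative on $[0,1]$. If also $\Delta>0$, $T\ge3$ and $p_T>0$, this function is strictly increasing and strictly convex.*

*Conversely, if $\alpha L=1$ and all derivatives are non-negative for every $L$-bounded ensemble, then (3) holds.*

Every polynomial rule can be written as such an average with $\alpha=1/L$. Theorem 5 therefore describes all polynomial rules with this property.

Uniform weights give Polyak–Ruppert averaging [9]. As $T\to\infty$ its degrees of freedom tend to $\mathrm{tr}(BA_\lambda^+)$, so the monotonicity and convexity of [1, Theorem 5] follow as a limiting case.

These results also cover the example-by-example form of NCL. If the examples are drawn independently and uniformly, the expected iterates satisfy (1), so the expected degrees of freedom equal those of the batch rule. An initialisation independent of $y$ has no effect on them.

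## 4. Can diversity regularise?

The response of gradient flow changes sign at $tz=3$. Beyond this threshold, diversity can act as an ordinary regulariser.

**Theorem 6.** *Consider gradient flow at time $t>0$.*

1. *The function $\mathrm{df}$ is non-decreasing for every $L$-bounded ensemble if and only if $tL\le3$. It is convex for every such ensemble if and only if $tL\le4$.*
2. *Suppose that the members share a span and $\Delta>0$. Then $\mathrm{df}'(\lambda)<0$ whenever $t(1-\lambda)\ell>3$, and $\mathrm{df}''(\lambda)<0$ whenever $t(1-\lambda)\ell>4$.*

*The statements about monotonicity also hold for the last of $T\ge3$ iterates, with $\alpha L<1$ and $t=(T+1)\alpha$.*

Part 2 applies to every interpolating ensemble whose kernels are not identical. Its degrees of freedom are decreasing and concave on $[0,\,1-4/(t\ell))$, so both conclusions of [1] about their shape are reversed. Averaging along the same trajectories restores both.

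The mechanism is that a quickly trained member compensates for the errors of a slow one. Diversity encourages this, which reduces the ensemble residual at first. However, it also weakens the gradient received by the slow member, so the remaining residual decays more slowly.

The largest possible effect can be found exactly.

**Theorem 7.** *Let*

$$c_*=\min_{z\ge1}\frac{1-1/(ez)}{1-e^{-z}}\approx0.9225 .$$

*For every ensemble, every $t>0$ and all $0\le\lambda\le\lambda'\le1$, gradient flow satisfies*

$$\mathrm{df}(\lambda')\ge c_*\,\mathrm{df}(\lambda).$$

*No larger constant has this property.*

The comparison with ridge regression in [8] would give the constant $1/1.2985\approx0.77$.

The near-extremal ensembles contain one very fast member. Take $M=100$, $t=4$, $K_1=\kappa I$ and $K_2=\dots=K_M=I$, and let $\kappa\to\infty$. By formula (11) below, $\mathrm{df}/N$ falls from about $0.982$ at $\lambda=0$ to about $0.909$ at $\lambda=300/301$. Over the same range the training error *rises* by a factor of $e^6/16\approx25$.

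## 5. How much diversity?

Reeve and Brown showed that, in the presence of noise, some $\lambda<1$ outperforms $\lambda=1$ [1, Theorem 6]. Their argument needs members with different spans. For a shared span, all minimisers have the same expected true error, which we denote by $\mathcal E_\infty$. Finite training breaks this tie. Write $\mathcal E_t(\lambda)=\mathbb E[R_{\rm true}]$ for gradient flow at time $t$.

**Theorem 8.** *Suppose that the members of an $L$-bounded ensemble share a span, that $\Delta>0$ and that $\sigma>0$. There is a non-zero function*

$$\psi(s)=\sum_ic_i\,s\,e^{-\gamma_is},\qquad c_i\ge0,\quad\gamma_i\in[\ell,L],$$

*depending only on the kernels, such that as $t\to\infty$, uniformly over $\lambda\in[0,1]$,*

$$\mathcal E_t(\lambda)=\mathcal E_\infty-\frac{2\sigma^2}{Nt}\,\psi\big(t(1-\lambda)\big)+o(1/t).$$

*If $\lambda_t$ minimises $\mathcal E_t$, then $t(1-\lambda_t)$ remains bounded. Each of its limit points maximises $\psi$ and lies in $[1/L,\,1/\ell]$. For any fixed $\lambda\in[0,1]$, on the other hand, $\mathcal E_t(\lambda)-\mathcal E_\infty$ is exponentially small in $t$.*

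For a long, fixed training budget, the best diversity parameter therefore lies just below one. The profile $\psi$ which locates it is given explicitly in (14), and can be computed without the targets.

## 6. Monotonicity and the speed of training

Averaging converges slowly on well-conditioned problems. One might hope to keep the monotonicity while recovering speed, by discarding a burn-in period or adding momentum. We now show how far this is possible.

A *$T$-step rule* is a polynomial rule of degree at most $T\ge1$ with $|r|\le1$ on $[0,L]$. Its *error* is

$$\varepsilon(r)=\max_{L/3\le z\le L}|r(z)|.$$

This is its worst relative error in the weights over quadratic problems with spectrum in $[L/3,L]$. Gradient descent with $\alpha=1/L$ has error $(2/3)^T$.

**Theorem 9.**

1. *If a $T$-step rule makes $\mathrm{df}$ non-decreasing for every $L$-bounded ensemble, then $\varepsilon(r)\ge1/(32T^2)$.*
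2. *For each $k\ge1$ there is a constant $C_k$ such that, for every $T$, some $T$-step rule makes the first $k$ derivatives of $\mathrm{df}$ non-negative for every $L$-bounded ensemble and satisfies*
$$0\le r(z)\le\frac{C_kL}{T^2z}\qquad(0<z\le L).$$
3. *If a $T$-step rule makes all derivatives of $\mathrm{df}$ non-negative for every $L$-bounded ensemble, then $\varepsilon(r)\ge1/(18T)$. Uniform averaging with $\alpha=1/L$ has $\varepsilon(r)\le3/(T+1)$.*

Any geometrically convergent sequence of $T$-step rules must therefore violate monotonicity, for some ensemble, at every sufficiently large $T$. This includes averaging over the last half of the iterates. Monotonicity and convexity together are compatible with the rate $T^{-2}$, and with no faster rate.

## 7. Ensembles of deep neural networks

Now let each member $f_m(x;\theta_m)$ be a smooth function of its parameters, all of which are trained by the NCL flow

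$$\dot\theta_m=-\frac1N\sum_n\nabla_{\theta_m}f_m(x_n)\,\big((1-\lambda)f_m(x_n)+\lambda F(x_n)-y_n\big). \tag{4}$$

Suppose that every member initially outputs zero on the design. Define $K_m$ and $\Delta$ using the initial gradients $\phi_m=\nabla_{\theta_m}f_m$ as basis functions.

**Corollary 10.** *Suppose that $\Delta>0$, and fix $t>0$.*

1. *If the predictions are averaged over $[0,t]$, then for all sufficiently small $\|y\|$ the degrees of freedom are strictly increasing and strictly convex on $[0,1]$.*
2. *Suppose also that $K_m\succeq\ell I$ for all $m$, and that $\lambda_0\in(0,1)$ satisfies $t(1-\lambda_0)\ell>3$. Then for all sufficiently small $\|y\|$, the degrees of freedom at time $t$ are strictly decreasing on $[0,\lambda_0]$.*

Part 2 applies, for example, to tanh networks of any depth with zero initial output weights, provided the Gram matrices of their last hidden layers are non-singular and not all equal.

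Multiplying the outputs by $c$ and dividing the time by $c^2$ has the same effect on the degrees of freedom as dividing $y$ by $c$. The corollary therefore holds for any bounded set of targets in the lazy scaling of Chizat, Oyallon and Bach [14]. Hence the monotonicity observed for narrow networks in [1, Section 8] does not hold for deep ensembles in general.

## 8. Discussion

Whether diversity is inverse regularisation depends on how the ensemble is trained. With fixed basis functions it is guaranteed exactly when $(zr(z))'''\ge0$. Averaging satisfies this condition at every horizon, whereas geometric convergence is incompatible with it. For interpolating members, the last iterate eventually shows the opposite behaviour on almost the whole range of $\lambda$.

The results have limits. Definition 1 excludes adaptive methods such as Adam, and Corollary 10 does not reach the regime of substantial feature learning. Theorem 8 treats the training time as given and does not optimise it jointly with $\lambda$. Finally, we have characterised the behaviour of the degrees of freedom but not that of the training error. Which rules make the training error decrease with $\lambda$ remains open.

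## Appendix A. Proof of Theorem 3

Throughout the appendices we write $\tau=1-\lambda$ and $E=D-B$, so that $A_\lambda=B+\tau E$. Define the isometry $J:\mathbb R^N\to\mathbb R^{MN}$ by $Jv=M^{-1/2}(v,\dots,v)$, and put

$$\Pi=JJ^\top,\qquad W=\Pi+\tau(I-\Pi),\qquad \mathbf K=\mathrm{diag}(K_1,\dots,K_M),\qquad C=W^{1/2}\mathbf KW^{1/2}.$$

**Lemma 11.** *For an $L$-bounded ensemble we have $0\preceq B\preceq D\preceq LI$ and $\mathrm{tr}(BE)=\Delta$. The fitted values are $Sy$, where*

$$S=I-J^\top r(C)J,\qquad\text{and}\qquad \mathrm{df}(\lambda)=\mathrm{tr}\,S=\mathrm{tr}\big(Bg(A_\lambda)\big). \tag{5}$$

*Proof.* Let $\Psi=N^{-1/2}\mathrm{diag}(\Phi_1,\dots,\Phi_M)$. Then

$$D=\Psi\Psi^\top,\qquad B=\Psi\Pi\Psi^\top,\qquad A_\lambda=\Psi W\Psi^\top,\qquad \mathbf K=\Psi^\top\Psi .$$

The inequalities follow, since $\Pi$ is an orthogonal projection and $\|D\|=\|\mathbf K\|$. Moreover,

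$$\mathrm{tr}(BE)=\mathrm{tr}(J^\top\mathbf K^2J)-\mathrm{tr}\big((J^\top\mathbf KJ)^2\big)=\frac1M\sum_m\mathrm{tr}K_m^2-\mathrm{tr}\bar K^2=\Delta .$$

The fitted values are $\Phi^\top w/M$, so $S=J^\top\Psi^\top g(A_\lambda)\Psi J$. Its trace is $\mathrm{tr}(Bg(A_\lambda))$. Put $Z=\Psi W^{1/2}$. Then $ZJ=\Psi J$, $ZZ^\top=A_\lambda$ and $Z^\top Z=C$. Since $Z^\top g(ZZ^\top)Z=Cg(C)=I-r(C)$, we obtain (5). ∎

Suppose that the members share a span $V$ of dimension $d$. The subspaces $V^M$ and $(V^\perp)^M$ are invariant under $\mathbf K$ and $W$, and $S$ vanishes on $V^\perp$. In this case we restrict all operators to $V$ or $V^M$. Then $\ell W\preceq C\preceq LW$, so for $\tau>0$ Weyl's monotonicity principle gives

$$\mathrm{spec}(C)\subset[\tau\ell,\tau L]\cup[\ell,L]. \tag{6}$$

Since $W^{\pm1/2}J=J$, three moments of $C$ are independent of $\lambda$:

$$J^\top C^iJ=\frac1M\sum_mK_m^i\qquad(i=-1,0,1). \tag{7}$$

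*Proof of Theorem 3.* Let $\eta$ be the measure given by Theorem 2 for the pair $(B,E)$.

Take $f(v)=(-v)_+$. The corresponding $h$ vanishes on $[0,\infty)$, so the choices $(\xi,\tau)=(1,0)$ and $(0,1)$ show that $a,b\ge0$ for $\eta$-almost every point. Likewise, $f(v)=(v-L)_+$ and $(\xi,\tau)=(1,1)$ show that $a+b\le L$.

For an integer $j\ge2$, the choice $f(v)=v^j$ gives

$$\mathrm{tr}(\xi B+\tau E)^j=j(j+1)\int(\xi a+\tau b)^j\,d\eta .$$

In particular $(a+b)^2$ is integrable, so both sides are polynomials in $(\xi,\tau)$ and can be expanded term by term. Set $d\nu=ab\,d\eta$. Applying $\partial_\xi\partial_\tau$ at $\xi=1$ and dividing by $j$ yields

$$\partial_\tau\,\mathrm{tr}\big(B(B+\tau E)^{j-1}\big)=(j+1)j(j-1)\int(a+\tau b)^{j-2}\,d\nu. \tag{8}$$

The case $j=2$ shows that $\nu$ has mass $\mathrm{tr}(BE)/6=\Delta/6$.

The rule with $g(z)=z^{j-1}$ has response $-(j+1)j(j-1)z^{j-2}$, and $\partial_\lambda=-\partial_\tau$. Hence (8) is formula (2) for this rule. For constant $g$, both sides of (2) vanish. Both sides are linear in $g$, so (2) holds for all polynomial rules. For smooth $g$, choose polynomials converging to $g$ in $C^3[0,L]$ and pass to the limit in

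$$\mathrm{df}(\lambda)-\mathrm{df}(0)=\int_0^\lambda\!\!\int\omega\big(a+(1-v)b\big)\,d\nu\,dv .$$

Differentiating proves (2).

Now suppose that the members share a span, and let $0<\ell'<\ell$. Choose a smooth $\omega_0$ which is positive on $[0,\ell')$ and zero on $[\ell',L]$. Let $q$ solve $q'''=\omega_0$ with $q(0)=0$, $q'(0)=1$ and $q''(0)=0$. Then $r(z)=q(z)/z$ is a training rule with response $\omega_0$.

On $[\ell',L]$ the function $q$ is quadratic, so $r$ is a linear combination of $z^{-1}$, $1$ and $z$ there. By (5), (6) and (7), $\mathrm{df}$ is constant for $\tau\in[\ell'/\ell,1]$. Formula (2) at $\lambda=0$ gives $\int\omega_0(a+b)\,d\nu=0$, and hence $\nu\{a+b<\ell'\}=0$. Letting $\ell'\uparrow\ell$ completes the proof. ∎

## Appendix B. Proofs of Theorems 4, 5 and 6

Write $\omega_k=(-1)^{k-1}\omega^{(k-1)}$. Differentiating (2) gives

$$\mathrm{df}^{(k)}(\lambda)=\int b^{k-1}\,\omega_k(a+\tau b)\,d\nu. \tag{9}$$

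*Proof of Theorem 4.* Statement 2 implies statement 1 by (9).

If statement 2 fails, then $\omega_k<0$ on some interval $[z_1,z_2]$ with $0<z_1<z_2<L$. Let $P$ be an orthogonal projection of rank $H$, and choose basis functions with $K_1=z_1P$ and $K_m=z_2P$ for $m\ge2$. These members share a span and have $\Delta>0$. We apply Theorem 3 with the bound $z_2$ in place of $L$. The measure $\nu$ is non-zero and is carried by points with $b>0$ and $a+b\in[z_1,z_2]$. By (9), $\mathrm{df}^{(k)}(0)<0$.

For this ensemble, the $k$-th forward difference of $\mathrm{df}$ at zero is negative for a sufficiently small step. By (5) that difference is continuous in $\Phi$. When $N\ge HM$, we may therefore perturb $\Phi$ to have full row rank while keeping the difference negative and the ensemble $L$-bounded. The $k$-th derivative is then negative somewhere. ∎

*Proof of Theorem 5.* With $u=1-\alpha z$ we have

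$$\alpha z\,r(z)=(1-u)\sum_{j=0}^Tp_ju^j=p_0-\sum_{j=0}^T(p_j-p_{j+1})u^{j+1}.$$

Differentiating three times gives the response in Table 1. By (2),

$$\mathrm{df}'(\lambda)=\alpha^2\sum_{j=2}^T(j^3-j)(p_j-p_{j+1})\int\big(1-\alpha(a+b)+\lambda\alpha b\big)^{j-2}d\nu .$$

We have $1-\alpha(a+b)\ge0$ and $b>0$ almost everywhere. Under (3), $\mathrm{df}'$ is therefore a polynomial in $\lambda$ with non-negative coefficients. If $\Delta>0$ and $p_T>0$, the coefficient of $\lambda^{T-2}$ is positive. This gives the strict statements for $T\ge3$.

For the converse, let $\alpha L=1$, so that $z=L$ corresponds to $u=0$. For $1\le k\le T-1$, the number $\omega_k(L)$ is a positive multiple of $p_{k+1}-p_{k+2}$. Theorem 4 requires each of these numbers to be non-negative, which is (3). ∎

*Proof of Theorem 6.* For gradient flow,

$$\omega_k(z)=t^{k+1}(k+2-tz)e^{-tz}.$$

Part 1 follows from Theorem 4 with $k=1,2$.

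In part 2 the measure $\nu$ is non-zero, and $a+\tau b\ge\tau(a+b)\ge\tau\ell$ almost everywhere. The integrand in (9) is therefore strictly negative when $t\tau\ell>k+2$.

For the last iterate, $\alpha L<1$ gives $u>0$ on $[0,L]$. By Table 1, $\omega(z)$ then has the sign of $3-(T+1)\alpha z$, and the same argument applies with $k=1$. ∎

## Appendix C. Proof of Theorem 7

*The bound.* By rescaling the basis functions we may take $t=1$. Choose $L$ so that the ensemble is $L$-bounded. We compare $e^{-z}$ with

$$\tilde r(z)=\begin{cases}e^{-z},&0\le z\le1,\\ 1/(ez),&z\ge1.\end{cases}$$

The inequality $ze^{-z}\le1/e$ and the definition of $c_*$ give

$$c_*(1-e^{-z})\le1-\tilde r(z)\le1-e^{-z}\qquad(z\ge0).$$

Put $\tilde d(\lambda)=N-\mathrm{tr}(J^\top\tilde r(C)J)$. By (5),

$$c_*\,\mathrm{df}(\lambda)\le\tilde d(\lambda)\le\mathrm{df}(\lambda). \tag{10}$$

We claim that $\tilde d$ is non-decreasing. The derivative of $z\tilde r(z)$ is $h(z)=(1-z)_+e^{-z}$. This function is convex on $\mathbb R$: its second derivative is $(3-z)e^{-z}$ for $z<1$, and its slope jumps upwards from $-1/e$ to $0$ at $z=1$.

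By mollifying $h$ and adding constants, we obtain smooth convex functions $h_i$ with $h_i(0)=1$ which converge to $h$ uniformly on $[0,L]$. The rules $r_i(z)=\int_0^1h_i(sz)\,ds$ converge uniformly to $\tilde r$, and their responses are $h_i''\ge0$. By (2) and (5), $\tilde d$ is a pointwise limit of non-decreasing functions, which proves the claim.

For $\lambda\le\lambda'$, (10) now gives

$$\mathrm{df}(\lambda')\ge\tilde d(\lambda')\ge\tilde d(\lambda)\ge c_*\,\mathrm{df}(\lambda).$$

*Sharpness.* Take $N=H=1$, $K_1=\kappa$ and $K_2=\dots=K_M=1$, and let $\lambda<1$. Put $\beta=1-1/M$ and $v=(M-1)^{-1/2}(0,1,\dots,1)^\top$. The plane spanned by $(1,0,\dots,0)^\top$ and $v$ contains $J$ and is invariant under $\mathbf K$ and $W$.

On this plane, as $\kappa\to\infty$, we have $\mathbf K^{-1}\to vv^\top$. Hence $C^{-1}\to\zeta\zeta^\top$, where $\zeta=W^{-1/2}v$ satisfies

$$\langle J,\zeta\rangle^2=\beta,\qquad\|\zeta\|^2=\beta+\frac{1-\beta}{1-\lambda}=:\frac1s .$$

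The function $x\mapsto e^{-t/x}$, extended by zero at the origin, is continuous on $[0,\infty)$. Applying it to $C^{-1}$ and using (5), we find that

$$\lim_{\kappa\to\infty}\mathrm{df}(\lambda)=1-\beta\,s\,e^{-ts}. \tag{11}$$

As $\lambda$ runs through $[0,1)$, the number $s$ decreases from $1$ towards $0$. For $t>1$, choose $\lambda'$ so that $s=1/t$. Then

$$\frac{\mathrm{df}(\lambda')}{\mathrm{df}(0)}\longrightarrow\frac{1-\beta/(et)}{1-\beta e^{-t}} .$$

Letting $M\to\infty$ and minimising over $t$ gives $c_*$. Multiplying each kernel by the $N\times N$ identity gives the same example for any $N$. ∎

## Appendix D. Proof of Theorem 8

Let $P$ be the projection onto the shared span $V$, let $d=\dim V$, and identify $\mu$ with its vector of values on the design. By (5), $S=P-R$, where $R=J^\top e^{-tC}J$ on $V$ and $R=0$ on $V^\perp$. In particular $R\succeq0$. We have

$$N\mathcal E_t(\lambda)=\|(I-S)\mu\|^2+\sigma^2\,\mathrm{tr}S^2,\qquad N\mathcal E_\infty=\|(I-P)\mu\|^2+\sigma^2d .$$

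Subtracting, and using $\|R\mu\|\le\|\mu\|\,\mathrm{tr}R$ and $\mathrm{tr}R^2\le(\mathrm{tr}R)^2$, gives

$$\big|N(\mathcal E_t(\lambda)-\mathcal E_\infty)+2\sigma^2\,\mathrm{tr}R\big|\le(\|\mu\|^2+\sigma^2)(\mathrm{tr}R)^2. \tag{12}$$

From now on we restrict to $V$ and $V^M$, and write $s=t\tau$.

*A uniform bound.* Let $\tau>0$. By (6), $ze^{-tz}\le L(\tau e^{-s\ell}+e^{-t\ell})$ on the spectrum of $C$. Hence $e^{-tC}\preceq L(\tau e^{-s\ell}+e^{-t\ell})\,C^{-1}$. By (7), $J^\top C^{-1}J\preceq I/\ell$, and so

$$0\le t\,\mathrm{tr}R\le\frac{dL}{\ell}\big(se^{-s\ell}+te^{-t\ell}\big). \tag{13}$$

This extends to $\tau=0$ by continuity. It shows that the right side of (12) is $O(t^{-2})$, uniformly in $\lambda$. Together with (12), it also proves the assertion for fixed $\lambda$.

*The limit.* For $\tau>0$ put

$$U=\sqrt\tau\,\Pi+(I-\Pi),\qquad Y=U\mathbf K^{-1}U=\tau C^{-1}.$$

Let $\chi_s(x)=x^{-2}e^{-s/x}$, with $\chi_s(0)=0$. This function is jointly continuous for $s>0$ and $x\ge0$. Since $tC=sY^{-1}$, we have $e^{-tC}=Y\chi_s(Y)Y$. Also $YJ=\sqrt\tau\,U\mathbf K^{-1}J$. Therefore

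$$tR=s\,J^\top\mathbf K^{-1}U\,\chi_s(Y)\,U\mathbf K^{-1}J .$$

Let $t\to\infty$ with $s$ in a compact subset of $(0,\infty)$. Then, uniformly in $s$,

$$U\to I-\Pi,\qquad Y\to Y_0=(I-\Pi)\mathbf K^{-1}(I-\Pi).$$

On the range of $I-\Pi$, the operator $Y_0$ has orthonormal eigenvectors $v_i$ with eigenvalues $1/\gamma_i$, where $\gamma_i\in[\ell,L]$. It follows that $t\,\mathrm{tr}R$ converges, uniformly on such compact sets, to

$$\psi(s)=\sum_ic_i\,s\,e^{-\gamma_is},\qquad c_i=\gamma_i^2\,\|J^\top\mathbf K^{-1}v_i\|^2. \tag{14}$$

If all the $c_i$ vanished, then $(I-\Pi)\mathbf K^{-1}J=0$. This would make all the $K_m^{-1}$ equal, contrary to $\Delta>0$.

By (13) and (14), both $t\,\mathrm{tr}R$ and $\psi(s)$ are uniformly small for $s\notin[\delta,1/\delta]$, once $\delta$ is small and $t$ is large. The convergence is thus uniform over $s\in[0,t]$. Combined with (12), this gives the stated expansion.

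*The minimisers.* The function $\psi$ is strictly increasing on $[0,1/L]$, strictly decreasing on $[1/\ell,\infty)$, and tends to zero at infinity. The uniform expansion implies that $\psi(t(1-\lambda_t))\to\max\psi>0$. Hence $t(1-\lambda_t)$ remains bounded, and its limit points are maximisers of $\psi$, all of which lie in $[1/L,1/\ell]$. ∎

## Appendix E. Proof of Theorem 9

By rescaling we may take $L=1$. Write $q(z)=zr(z)$ and $\varepsilon=\varepsilon(r)$.

*Part 1.* Theorem 4 gives $q'''\ge0$ on $[0,1]$. Markov's inequality [16] states that a polynomial of degree at most $T$ which is bounded by one on $[0,1]$ has derivative bounded by $2T^2$ there. At $z_0=1/(4T^2)$ we therefore have $r(z_0)\ge1/2$, and so $q(z_0)\ge1/(8T^2)$.

Let $Q$ be the quadratic which interpolates $q$ at $1/3$, $2/3$ and $1$. Since $z_0<1/3$, the interpolation error formula gives, for some $\xi\in(0,1)$,

$$q(z_0)-Q(z_0)=\tfrac16\,q'''(\xi)\,(z_0-\tfrac13)(z_0-\tfrac23)(z_0-1)\le0 .$$

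On $[0,1/3]$, the three Lagrange basis polynomials are bounded in absolute value by $3$, $3$ and $1$. At the three nodes, $|q|$ is at most $\varepsilon/3$, $2\varepsilon/3$ and $\varepsilon$. Thus

$$\frac1{8T^2}\le q(z_0)\le Q(z_0)\le4\varepsilon .$$

*Part 2.* If $T<k+3$, the rule $r\equiv1$ suffices, provided that $C_k\ge(k+3)^2$. Otherwise let $j=\lfloor T/(k+3)\rfloor\ge1$. As in Jackson's construction in approximation theory [16], we use a power of the Fejér kernel. The formula

$$G(\sin^2\theta)=\frac{\sin^2(j\theta)}{\sin^2\theta}$$

defines a polynomial of degree $j-1$ with $0\le G(s)\le\min(j^2,1/s)$ on $[0,1]$. If $s=\sin^2\theta\le j^{-2}$ with $\theta\in[0,\pi/2]$, then $j\theta\le\pi/2$, and so $G(s)\ge(2j/\pi)^2$. Consequently $\rho=G^{k+3}$ satisfies

$$\int_0^1s^{k+1}\rho\,ds\le j^2+\int_{j^{-2}}^\infty s^{-2}\,ds=2j^2,\qquad\int_0^1s^k\rho\,ds\ge\frac{(2/\pi)^{2k+6}\,j^4}{k+1}.$$

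Define

$$p(z)=c\int_z^1(s-z)^{k-1}\rho(s)\,ds,\qquad q(z)=\int_0^1\min(z,s)\,p(s)\,ds,$$

where $c>0$ makes $p$ a probability density on $[0,1]$. Then $q(0)=0$, $q'(0)=1$ and $q''=-p$. Hence $r=q/z$ is a polynomial rule, of degree at most $(k+3)(j-1)+k+1\le T$.

Its response is $-p'$, and the definition of $p$ shows that $(-1)^ip^{(i)}\ge0$ for $1\le i\le k$. By (9), the first $k$ derivatives of $\mathrm{df}$ are non-negative. Finally $0\le q(z)\le z$, so $0\le r\le1$, and

$$q(z)\le\int_0^1s\,p(s)\,ds=\frac{\int_0^1s^{k+1}\rho\,ds}{(k+1)\int_0^1s^k\rho\,ds}\le\frac{2(\pi/2)^{2k+6}}{j^2}.$$

Since $j\ge T/(2k+6)$, the claim follows.

*Part 3.* Write $r=\sum_jp_ju^j$ with $u=1-z$. By Theorem 5, condition (3) holds. Let $r_0,r_1,r_2$ be the values of $r$ at $u=0,\frac13,\frac23$. Each is at most $\varepsilon$ in absolute value. The terms $p_ju^j$ with $j\ge2$ are non-negative and convex, so

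$$p_0=r_0\le\varepsilon,\qquad\tfrac13p_1\le r_1-r_0\le2\varepsilon,\qquad\tfrac29p_2\le r_2-2r_1+r_0\le4\varepsilon .$$

Using (3) once more,

$$1=\sum_jp_j\le\big(1+6+18(T-1)\big)\varepsilon\le18T\varepsilon .$$

For uniform weights, $r(z)=(1-u^{T+1})/((T+1)z)$, which lies in $[0,3/(T+1)]$ when $z\in[1/3,1]$. ∎

## Appendix F. Proof of Corollary 10

When $y=0$, the initial parameters are stationary for (4), whatever the value of $\lambda$. By smooth dependence of solutions on parameters, and compactness of $[0,1]$, there is a neighbourhood of $y=0$ on which the solution exists up to time $t$ for all $\lambda\in[0,1]$ and is smooth in $(y,\lambda)$.

Differentiate (4) at $y=0$ in a direction $\tilde y$. The terms containing second derivatives of $f_m$ are multiplied by residuals, which vanish. The variation $w$ of the parameters therefore solves

$$\dot w=-A_\lambda w+\Phi\tilde y/N,\qquad w(0)=0,$$

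and the variation of the fitted values is $\Phi^\top w/M$. At $y=0$ the degrees of freedom are thus exactly those of the ensemble with fixed basis functions $\phi_m$, with or without averaging.

For the averaged flow, $\omega_1=t^2e^{-tz}$ and $\omega_2=t^3e^{-tz}$ are positive. Since $\Delta>0$, formula (9) gives $\mathrm{df}'>0$ and $\mathrm{df}''>0$ on $[0,1]$ at $y=0$. Under the assumptions of part 2, Theorem 6 gives $\mathrm{df}'<0$ on $[0,\lambda_0]$ at $y=0$. These derivatives are jointly continuous in $(y,\lambda)$ and the intervals are compact, so the strict inequalities persist for all sufficiently small $\|y\|$. ∎

## References

[1] H. W. J. Reeve, G. Brown. Diversity and degrees of freedom in regression ensembles. *Neurocomputing* 298 (2018). arXiv:1803.00314.

[2] Y. Liu, X. Yao. Ensemble learning via negative correlation. *Neural Networks* 12 (1999).

[3] G. Brown, J. L. Wyatt, P. Tiňo. Managing diversity in regression ensembles. *Journal of Machine Learning Research* 6 (2005).

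[4] A. Webb, C. Reynolds, W. Chen, H. Reeve, D. Iliescu, M. Luján, G. Brown. To ensemble or not ensemble: when does end-to-end training fail? arXiv:1902.04422.

[5] S. Buschjäger, L. Pfahler, K. Morik. Generalized negative correlation learning for deep ensembling. arXiv:2011.02952.

[6] A. Jeffares, T. Liu, J. Crabbé, M. van der Schaar. Joint training of deep ensembles fails due to learner collusion. arXiv:2301.11323.

[7] S. Kaufman, S. Rosset. When does more regularization imply fewer degrees of freedom? Sufficient conditions and counterexamples. *Biometrika* 101 (2014). arXiv:1311.2791.

[8] A. Ali, J. Z. Kolter, R. J. Tibshirani. A continuous-time view of early stopping for least squares. *AISTATS* (2019). arXiv:1810.10082.

[9] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30 (1992).

[10] G. Neu, L. Rosasco. Iterate averaging as regularization for stochastic gradient descent. *COLT* (2018).

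[11] O. Heinävaara. Tracial joint spectral measures. *Inventiones Mathematicae* (2025). arXiv:2310.03227.

[12] H. R. Stahl. Proof of the BMV conjecture. *Acta Mathematica* 211 (2013).

[13] L. Rey-Bellet. A Stieltjes representation of order $p$ for $\mathrm{tr}[(A+tB)^{-p}]$: Heinävaara's measure, B-splines, and Stahl's theorem. arXiv:2611.03208.

[14] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS* (2019).

[15] Y. Yao, L. Rosasco, A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation* 26 (2007).

[16] R. A. DeVore, G. G. Lorentz. *Constructive Approximation*. Springer (1993).
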